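# THE MINIMAL SET FOR BOUNDED LOSS OF EFFICIENCY IN WELL-CONDITIONED GAUSSIAN GRAPHICAL MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Guo and He showed that a set $A$ of variables has a unique minimal superset onto which an undirected graphical model is collapsible. We determine how much further a Gaussian model with bounded condition number can be reduced if asymptotic variances may grow by a bounded factor. We consider parameters whose gradient has rank at most two, which include the covariances, correlations, partial correlations and regression coefficients within $A$. There is again a unique minimal set, namely the union of the induced paths between members of $A$. It can have four elements when the minimal collapsible set is an arbitrarily large graph. Fitting on it costs a factor of at most $1+\Delta(\kappa^2-1)^2$, where $\Delta$ is the maximum degree and $\kappa$ the condition number. Omitting one more variable makes the worst-case factor infinite for every regular estimator. Unless P = NP, the set cannot be approximated in polynomial time within $n^{1-\varepsilon}$ on graphs with $n$ vertices. Examples show that the restrictions on the condition number, on the parameter and to Gaussian models cannot be dropped.

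## 1. Introduction and preliminaries

A graphical model for gene expression may involve thousands of variables, while a particular question concerns only a few. The others can still help, because the conditional independences of the model sharpen the estimates. Since measuring them and fitting them are costly, one would like to know which of them matter.

Collapsibility gives an answer when the estimates must stay exactly the same. Asmussen and Edwards [1] and Frydenberg [6] characterized it graphically, and Madigan and Mosurski [10] found the minimal collapsible set in decomposable models. Wang, Guo and He [14] treated all undirected graphs. They identified the minimal collapsible set with a convex hull and computed it in polynomial time. Heng and Sun [9] and Heng et al. [8] gave further algorithms for the same set. For causal effects in directed acyclic graphs, Guo, Perković and Rotnitzky [7] found the variables that can be dropped with no loss of asymptotic efficiency.

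Collapsibility often allows no reduction. If the graph has no complete separator, the hull of two nonadjacent vertices is the whole graph. One can instead keep a smaller set and add the edges created by marginalization. Meng et al. [11] did this on neighborhoods of a vertex to estimate concentrations, and proved consistency, error rates and monotonicity in the neighborhood. We know of no earlier characterization of the sets for which the relative loss of efficiency is bounded.

This paper gives one for Gaussian models with bounded condition number and parameters of rank at most two, as defined below. The hull is obtained by adding induced paths repeatedly until nothing changes. We show that every variable added in the first round is needed for bounded loss, and that all later rounds can be omitted (Section 2). Finding the smaller set is NP-hard, even approximately (Section 3). Sections 4 and 5 examine the hypotheses, and Section 6 proves the upper bounds.

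The following notation is used throughout. Let $G=(V,E)$ be a simple undirected graph with $n$ vertices, and let $A\subseteq V$ be the set of interest. For $N\subseteq V$, the induced subgraph is $G(N)$, and $\partial N$ is the set of vertices outside $N$ with a neighbor in $N$. Paths may have length zero, and a path is *induced* if it has no chord. We write $J(A)$ for the set of vertices lying on induced paths with both ends in $A$. It contains $A$ and is known as the monophonic interval of $A$ [3]. The *marginal graph* $G^N$ has vertex set $N$, and two of its vertices are adjacent if they are joined in $G$ by a path with no interior vertex in $N$.

For a graph $H$, let $H^\circ$ be the set of ordered pairs of its vertices that are equal or adjacent. For a symmetric set $F\subseteq V\times V$, let $\mathcal S_F$ be the space of real symmetric matrices vanishing outside $F$. The model $\mathcal P_G$ consists of the laws $X\sim N(0,\Sigma)$ with $K=\Sigma^{-1}\in\mathcal S_{G^\circ}$, and we identify a law with $\Sigma=(\sigma_{ij})$. By the Schur complement formula, the law of $X_N$ lies in $\mathcal P_{G^N}$. The set $\mathcal P_G(\kappa)$ consists of those $\Sigma\in\mathcal P_G$ whose condition number, the ratio of the largest to the smallest eigenvalue, is at most $\kappa$.

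A *parameter* is a smooth real function $\psi$ of $\Sigma_{AA}$. Its asymptotic variances at $\Sigma$ depend only on its gradient, the matrix $D\in\mathcal S_{A\times A}$ with $d\psi=\operatorname{tr}(D\,d\Sigma)$. The *rank* of the parameter is the rank of $D$. Functions of a $2\times2$ principal block of $\Sigma_{AA}$, or of $(\Sigma_{A'A'})^{-1}$ with $A'\subseteq A$, have rank at most two. These include all covariances, correlations, partial correlations and regression coefficients within $A$, and all parameters when $|A|=2$.

Put $\Phi=\Sigma D\Sigma$ and
$$
v_F(\Sigma,D)=\sup_{0\ne M\in\mathcal S_F}\frac{\operatorname{Cov}(X^TDX,\,X^TMX)^2}{\operatorname{Var}(X^TMX)}=\sup_{0\ne M\in\mathcal S_F}\frac{2\{\operatorname{tr}(\Phi M)\}^2}{\operatorname{tr}(M\Sigma M\Sigma)}. \tag{1.1}
$$
This is the variance of the projection of $X^TDX$ on the centered products $X_iX_j$ with $(i,j)\in F$. It is continuous in $\Sigma$ and nondecreasing in $F$. We abbreviate $v_{H^\circ}$ to $v_H$.

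Along the submodel $K+sM$, the score is the centered version of $-\frac12X^TMX$, and $d\psi/ds$ is the covariance of the score with $X^TDX$. Hence $v_G$ is the asymptotic variance of the maximum-likelihood estimate of $\psi$ in $\mathcal P_G$ (compare [12]). Likewise, for $N\supseteq A$, the estimate obtained by fitting $\mathcal P_{G^N}$ to $X_N$ has asymptotic variance $v_{G^N}$.

Other estimators based on $X_N$ might do better. Let $c_N(\Sigma,D)$ be the Cramér–Rao bound for them. It is the supremum, over $M\in\mathcal S_{G^\circ}$, of $(d\psi/ds)^2$ divided by the Fisher information for $s$ in $X_N$, with $0/0=0$. Every regular estimator based on $X_N$ has asymptotic variance at least $c_N$ [13, Chapter 8]. The bound $c_N$ is nonincreasing in $N$, and
$$
v_G\le c_N\le v_{G^N}. \tag{1.2}
$$
Our upper bounds are for $v_{G^N}$ and our lower bounds are for $c_N$. The result to be improved is the following.

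**Proposition 1.1** ([6], [14]). *The model $\mathcal P_G$ is collapsible onto $N$, in the sense that the law of $X_N$ always lies in $\mathcal P_{G(N)}$, if and only if $J(N)=N$. There is a unique minimal such set $B(A)$ containing $A$.*

## 2. Bounded loss for Gaussian graphical models

**Definition.** Let $A\subseteq N\subseteq V$ and $\kappa>1$. The *loss* $\ell(N,\kappa)$ is the least $C$ such that $c_N(\Sigma,D)\le C\,v_G(\Sigma,D)$ for all $\Sigma\in\mathcal P_G(\kappa)$ and all $D\in\mathcal S_{A\times A}$ of rank at most two. It is infinite if there is no such $C$.

Let $\lambda$ be the larger of $1$ and the absolute value of the least adjacency eigenvalue of $G$. If $G$ has an edge, then $\lambda$ is at most the maximum degree. The next theorem is proved in Section 6.

**Theorem 2.1.** *Let $J(A)\subseteq N\subseteq V$ and $\Sigma\in\mathcal P_G(\kappa)$. For every $D\in\mathcal S_{A\times A}$ of rank at most two,*
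$$
v_{G^N}(\Sigma,D)\le\{1+\lambda(\kappa^2-1)^2\}\,v_G(\Sigma,D).
$$
*If the off-diagonal entries of $K$ are nonpositive and the parameter is a covariance $\sigma_{ab}$, then $\lambda$ may be replaced by $1$.*

The factor does not depend on the number of variables kept or discarded. Our Gaussian lower bounds all come from one observation: an unobserved variable that is weakly tied to two others costs as much as an extra edge between them.

**Lemma 2.2.** *Let $h\notin A$ have nonadjacent neighbors $x,y$, and let $A\subseteq N\subseteq V\setminus\{h\}$. Suppose that $X_h$ is independent of the other variables under $\Sigma\in\mathcal P_G$. Obtain $\Sigma_t$ by changing $K_{hx}=K_{xh}$ and $K_{hy}=K_{yh}$ from $0$ to $-t$. Then, for every $D\in\mathcal S_{A\times A}$,*
$$
\lim_{t\downarrow0}v_G(\Sigma_t,D)=v_{G-h}(\Sigma,D),\qquad \liminf_{t\downarrow0}c_N(\Sigma_t,D)\ge v_{G-h+xy}(\Sigma,D),
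$$
*where $G-h+xy$ is $G$ with $h$ deleted and the edge $xy$ added.*

*Proof.* Under $\Sigma$, each product $X_hX_j$ is uncorrelated with every quadratic form not involving $X_h$. So $v_G(\Sigma,D)=v_{G-h}(\Sigma,D)$, and the first limit follows by continuity.

For the second we may take $N=V\setminus\{h\}$. The concentration matrix of $X_N$ is $K_{NN}-K_{Nh}K_{hN}/K_{hh}$. At $\Sigma_t$, varying $K_{NN}$ moves it in every direction of $\mathcal S_{(G-h)^\circ}$. Varying $K_{hx}$ moves it in the direction
$$
(t/K_{hh})\,(2e_xe_x^T+e_xe_y^T+e_ye_x^T),
$$
where the $e_i$ are coordinate vectors. For $t>0$, every direction of $\mathcal S_{(G-h+xy)^\circ}$ is therefore attained. Thus $c_N(\Sigma_t,D)\ge v_{G-h+xy}(\Sigma_t,D)$, and the right side is continuous at $t=0$. □

If the condition number of $\Sigma$ is less than $\kappa$, then $\Sigma_t\in\mathcal P_G(\kappa)$ for small $t$.

**Theorem 2.3.** *Let $\kappa>1$ and $A\subseteq N\subseteq V$, and suppose that $J(A)\not\subseteq N$. There are $a,b\in A$ and a family $\Sigma_t\in\mathcal P_G(\kappa)$ along which, for the parameter $\sigma_{ab}$, the variance $v_G$ tends to zero while $c_N$ stays bounded away from zero.*

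*Proof.* Take $h\in J(A)\setminus N$. It is an interior vertex of an induced path $L$ with ends $a,b\in A$. Deleting $h$ leaves two paths $L_a\ni a$ and $L_b\ni b$. Let $x\in L_a$ and $y\in L_b$ be the neighbors of $h$ on $L$.

Let $W$ be the adjacency matrix of $L-h$, extended by zeros, and put $K=I-rW$. For small $r>0$ the condition number is less than $\kappa$, and $\Sigma=\sum_{k\ge0}r^kW^k$. Thus $\sigma_{ai}\ne0$ exactly for $i\in L_a$, and $\sigma_{bj}\ne0$ exactly for $j\in L_b$. It follows that
$$
\operatorname{Cov}(X_aX_b,X_iX_j)=\sigma_{ai}\sigma_{bj}+\sigma_{aj}\sigma_{bi}
$$
is nonzero exactly when one of $i,j$ is in $L_a$ and the other is in $L_b$. No pair in $G^\circ$ has this form, because $L$ is induced, but $(x,y)$ does. Hence $v_{G-h}=0<v_{G-h+xy}$, and Lemma 2.2 applies. □

Together the two bounds give the main result.

**Theorem 2.4.** *For every graph $G$, every $A\subseteq N\subseteq V$ and every $\kappa>1$, the loss $\ell(N,\kappa)$ is finite if and only if $J(A)\subseteq N$. In that case $\ell(N,\kappa)\le1+\lambda(\kappa^2-1)^2$. In particular, $J(A)$ is the unique minimal set with finite loss, whatever the value of $\kappa$.*

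*Proof.* Theorem 2.1 and (1.2) give the upper bound, and Theorem 2.3 gives the converse. □

As an illustration, take $m\ge3$ nonadjacent pairs $\{a_k,b_k\}$, and join both vertices of each pair to both vertices of the next. Let $A=\{a_1,b_1\}$. The vertices $a_{k+1}$ and $b_{k+1}$ lie on induced paths from $a_k$ to $b_k$, so $B(A)$ consists of all $2m$ vertices. However, $J(A)=\{a_1,b_1,a_2,b_2\}$. Its marginal graph lacks only the edge $a_1b_1$, so the estimate is explicit:
$$
\hat\sigma_{a_1b_1}=S_{a_1T}\,S_{TT}^{-1}\,S_{Tb_1},\qquad T=\{a_2,b_2\},
$$
where $S$ is the sample covariance matrix. For every $m$, its asymptotic variance is within a factor $1+4(\kappa^2-1)^2$ of that of the full fit.

For decomposable graphs there is no gain. In such a graph every nonsimplicial vertex lies on an induced path between two simplicial vertices [4], where a vertex is simplicial if its neighbors are pairwise adjacent. By minimality, the simplicial vertices of $G(B(A))$ lie in $A$, so $J(A)=B(A)$. The set found in [10] and [14] then cannot be reduced at any finite loss.

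## 3. Hardness of finding the minimal set

The hull $B(A)$ can be computed in polynomial time, whereas the monophonic interval is known to be hard to compute (see [3]). The source of the hardness is a theorem of Bienstock.

**Proposition 3.1** ([2]). *It is NP-complete to decide whether a graph has an induced cycle through two given nonadjacent vertices.*

The set $V$ always has finite loss and is at most $n$ times too large. By Theorem 2.4, no efficient algorithm can do much better in the worst case.

**Theorem 3.2.** *Fix $\kappa>1$ and $0<\varepsilon<1$. Unless* P = NP, *no polynomial-time algorithm, given $G$ and $A$ with $|A|=2$, always returns a set $N$ of finite loss whose size is at most $n^{1-\varepsilon}$ times the minimum.*

*Proof.* An induced cycle through nonadjacent vertices $s,h$ exists if and only if, for some nonadjacent neighbors $a,b$ of $s$, we have $h\in J(\{a,b\})$ in the graph obtained by deleting $s$ and its other neighbors. So it suffices to use the algorithm to decide whether $h\in J(\{a,b\})$, for distinct vertices $a,b,h$ of a graph with $p$ vertices.

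Replace $h$ by $k=\lceil(3p)^{1/\varepsilon}\rceil$ pairwise nonadjacent copies with the same neighbors as $h$. The new graph has $n\le2k$ vertices. An induced path from $a$ to $b$ contains at most one copy, since two copies would have the same two neighbors on the path. Hence the new interval contains all the copies if $h$ was in the old interval, and none otherwise.

In the first case Theorem 2.4 gives $|N|\ge k$. In the second case the minimum size is less than $p$, so $|N|<(2k)^{1-\varepsilon}p<k$. □

## 4. Examples on the condition number

In Examples 4.1, 4.2 and 5.2, the variables other than $X_h$ form two independent blocks, and $X^TDX$ is a combination of products with one factor in each block. Such products are uncorrelated with products inside a block. Therefore only the edges between the blocks contribute to $v_{G-h}$ and $v_{G-h+xy}$.

**Example 4.1.** *The order $(\kappa-1)^2$ in Theorem 2.4 is attained as $\kappa\downarrow1$.*

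Let $G$ be complete bipartite with parts $\{x,y\}$ and $\{a,b,h\}$, and let $A=\{a,b\}$. Then $J(A)=V\setminus\{h\}$. Take unit variances, $\sigma_{ax}=\sigma_{by}=r>0$, and all other covariances zero. The condition number is $(1+r)/(1-r)$.

Projecting $X_aX_b$ on $X_aX_y$ and $X_xX_b$ gives $v_{G-h}=2r^2/(1+r^2)$. When $X_xX_y$ is added, the residual is $(X_a-rX_x)(X_b-rX_y)$, so $v_{G-h+xy}=1-(1-r^2)^2$. The ratio is $1+r^2(1-r^2)/2$. Applying Lemma 2.2 and letting $r\uparrow(\kappa-1)/(\kappa+1)$, we obtain
$$
\ell(J(A),\kappa)\ge1+\tfrac18(\kappa-1)^2+O((\kappa-1)^3).
$$

The remaining examples use three related graphs.

- $G_0$ consists of the triangles $\{x,1,2\}$ and $\{y,3,4\}$, the edges $1y$, $x3$ and $24$, and a vertex $h$ joined to $x$ and $y$.
- $G_1$ is $G_0$ with a vertex $a$ joined to $1,2$ and a vertex $b$ joined to $3,4$.
- $G_2$ is $G_1$ with the edge $13$.

In each of them, $h\notin J(A)$ whenever $A$ avoids $\{x,y,h\}$. Indeed, an induced path through $h$ with ends in $A$ would contain consecutive vertices $p,x,h,y,q$. Since $1$ and $3$ are adjacent to both $x$ and $y$, we must have $p=2$ and $q=4$. But then $24$ is a chord.

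**Example 4.2.** *For $G=G_2$ and $A=\{a,b\}$, there is $c>0$ with $\ell(J(A),\kappa)\ge c\kappa$ for all large $\kappa$.*

Let $U,Y,Z,W,U',Y',Z',W',X_h$ be independent standard normal variables, let $0<\varepsilon\le1$, and put
$$
\begin{aligned}
X_1&=U+\varepsilon Z,& X_2&=U-\varepsilon Z,& X_x&=U+\varepsilon Y,& X_a&=Z+W,\\
X_3&=U'+\varepsilon Z',& X_4&=U'-\varepsilon Z',& X_y&=U'+\varepsilon Y',& X_b&=Z'+W'.
\end{aligned}
$$
Here $X_a$ and $X_x$ are independent given $(X_1,X_2)$, and likewise in the second block, so the law lies in $\mathcal P_G$. The defining linear map has norm $O(1)$ and its inverse has norm $O(1/\varepsilon)$. Hence the condition number is $O(\varepsilon^{-2})$.

Take $\psi=\sigma_{ab}$. A combination of the products on edges between the blocks has the form
$$
f=\alpha X_1X_3+\beta X_1X_y+\gamma X_xX_3+\delta X_2X_4,
$$
and $\operatorname{Cov}(X_aX_b,f)=\varepsilon^2(\alpha+\delta)$. Expand $f$ in the orthonormal products of an unprimed and a primed variable. The coefficients of $UU'$, $UY'$ and $YU'$ are $\alpha+\beta+\gamma+\delta$, $\varepsilon\beta$ and $\varepsilon\gamma$. Thus $(\alpha+\delta)^2\le3\varepsilon^{-2}\operatorname{Var}f$, which gives $v_{G-h}\le3\varepsilon^2$.

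With the edge $xy$ we may use $f=(X_1-X_x)(X_3-X_y)=\varepsilon^2(Z-Y)(Z'-Y')$. It has variance $4\varepsilon^4$ and covariance $\varepsilon^2$ with $X_aX_b$, so $v_{G-h+xy}\ge1/4$. The claim follows from Lemma 2.2, with $\varepsilon$ a suitable constant multiple of $\kappa^{-1/2}$.

So a bound on the condition number is necessary, even for two variables of interest in a fixed graph. We have not determined the largest possible growth for a fixed graph, which lies between $\kappa$ and $\kappa^4$. We also do not know whether the factor $\lambda$ is needed.

## 5. Joint parameters and multinomial graphical models

Parameters of higher rank involve several covariances jointly. Finiteness extends to some of them, with a constant that depends on $n$.

**Theorem 5.1.** *Let $J(A)\subseteq N\subseteq V$ and $\Sigma\in\mathcal P_G(\kappa)$. If $D\in\mathcal S_{A\times A}$ has at most one positive eigenvalue, or at most one negative eigenvalue, then*
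$$
v_{G^N}(\Sigma,D)\le36\,n^8\kappa^4\,v_G(\Sigma,D).
$$

The proof is in Section 6. Every $D$ satisfies the hypothesis when $|A|\le3$. By Theorem 2.3, $J(A)$ is then the unique minimal set on which the variance ratio is bounded over $\mathcal P_G(\kappa)$ for all parameters at once. The first case not covered, two eigenvalues of each sign, already fails.

**Example 5.2.** Let $G=G_0$ and $A=\{1,2,3,4\}$. Let $X_1,\dots,X_4,X_h,Y,Y'$ be independent standard normal variables, and put
$$
X_x=r(X_1+X_2)+Y,\qquad X_y=r(X_3+X_4)+Y'.
$$
Given $\kappa>1$, the condition number is less than $\kappa$ for small $r>0$.

Take $\psi=\sigma_{13}-\sigma_{14}-\sigma_{23}$. The form $X_1X_3-X_1X_4-X_2X_3$ is uncorrelated with $X_1X_y$, $X_xX_3$ and $X_2X_4$, and has covariance $-r^2$ with $X_xX_y$. So $v_{G-h}=0<v_{G-h+xy}$. By Lemma 2.2, no inequality $c_{J(A)}\le Cv_G$ holds on $\mathcal P_G(\kappa)$ for this parameter.

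Multinomial and Gaussian models have the same minimal collapsible sets [14]. They differ with respect to bounded loss, even for binary variables close to the uniform distribution.

**Example 5.3.** Let $G=G_1$ and $A=\{a,b\}$, let all variables take the values $\pm1$, and let $\psi=E(X_aX_b)$. For any $0<r<1$ put
$$
p_0(\xi)=2^{-9}(1+r\xi_1\xi_2\xi_a)(1+r\xi_1\xi_2\xi_x)(1+r\xi_3\xi_4\xi_b)(1+r\xi_3\xi_4\xi_y).
$$
The asymptotic variance of the full maximum-likelihood estimate is the variance of the projection of $X_aX_b$ on the span of the functions of complete sets.

Under $p_0$, the blocks $\{a,1,2,x\}$, $\{b,3,4,y\}$ and $\{h\}$ are independent, and $E(X_a\mid X_1)=E(X_a\mid X_2)=E(X_b\mid X_3)=0$. The only complete sets meeting both of the first two blocks are $\{1,y\}$, $\{x,3\}$ and $\{2,4\}$. Hence the projection is zero.

Now consider $p_{s,t}=p_0\,(1+s\xi_h\xi_x)(1+t\xi_h\xi_y)$, which lies in the graphical model. By continuity, the full variance tends to zero as $s=t\downarrow0$. The margin without $X_h$ has density $1+\theta\xi_x\xi_y$ relative to that of $p_0$, where $\theta=st$. We have $\psi=r^4\theta$, and the Fisher information for $\theta$ in this margin is $1/(1-\theta^2)$. For $t\ne0$, every regular estimator that omits $X_h$ therefore has asymptotic variance at least $r^8(1-\theta^2)$. So the variance ratio is unbounded, although $h\notin J(A)$.

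We do not identify the minimal sets in the settings of these two examples.

## 6. Validity of the upper bounds

We begin with three lemmas and then prove Theorems 2.1 and 5.1 in steps. The task is to bound the entries of $\Phi$ on the new edges of $G^N$ by its entries on $G^\circ$. Throughout, $J(A)\subseteq N$ and $\Sigma\in\mathcal P_G(\kappa)$, and we put
$$
F=G^\circ,\qquad F'=(G^N)^\circ\setminus G^\circ,\qquad \eta=\frac{\kappa-1}{2\sqrt\kappa},\qquad \zeta=\frac{\kappa^2-1}{2\kappa}.
$$
Note that $\zeta^2=4\eta^2(1+\eta^2)$. We write $\Phi_F$ for $\Phi$ with its entries outside $F$ set to zero, and $\|\Phi_F\|$ for the Frobenius norm.

The first lemma is the only place where $J(A)$ enters.

**Lemma 6.1.** *Let $(x,y)\in F'$. If $L$ is a path from $x$ to $A$ and $L'$ is a path from $y$ to $A$, then there is $(i,j)\in F$ with $i\in L$ and $j\in L'$.*

*Proof.* Otherwise the last vertices $a$ of $L$ and $b$ of $L'$ lie in different components of $G(L\cup L')$. Let $R$ be the interior of a path from $x$ to $y$ with $R\cap N=\emptyset$. The graph $G(L\cup R\cup L')$ is connected. A shortest path from $a$ to $b$ in it is induced and must use a vertex of $R$. That vertex lies in $J(A)\setminus N$, a contradiction. □

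The next lemma is a form of Kantorovich's inequality.

**Lemma 6.2.** *Let $T$ be a positive definite matrix with condition number at most $k$, partitioned into $2\times2$ blocks. Then $T_{11}^{-1}T_{12}$ has operator norm at most $(k-1)/(2\sqrt k)$.*

*Proof.* Scale $T$ so that its eigenvalues lie in $[1,k]$. Given $z_2$, put $z_1=-T_{11}^{-1}T_{12}z_2$ and $z=(z_1,z_2)$. The first block of $Tz$ vanishes, and $(T-I)(kI-T)$ is positive semidefinite. Hence
$$
|Tz|^2+k|z|^2\le(k+1)z^TTz\le(k+1)|z_2||Tz|\le|Tz|^2+\tfrac14(k+1)^2|z_2|^2.
$$
So $|z_1|^2\le(k-1)^2|z_2|^2/(4k)$. □

Call $u\in\mathbb C^V$ *harmonic* if $Ku$ vanishes outside $A$. For such $u$ and any $\Omega\subseteq V\setminus A$, we have $u_\Omega=-K_{\Omega\Omega}^{-1}K_{\Omega,\partial\Omega}u_{\partial\Omega}$. Lemma 6.2 gives
$$
\sum_{i\in\Omega}|u_i|^2\le\eta^2\sum_{j\in\partial\Omega}|u_j|^2. \tag{6.1}
$$
This is the cut condition of a flow problem. It lets us route the mass $|u_x|^2$ from every vertex $x$ to $A$ at once, without overloading any vertex.

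**Lemma 6.3.** *Let $u$ be harmonic. There are nonnegative weights on the paths ending in $A$ such that, for every $i\in V$:*

(i) *the paths starting at $i$ have total weight $|u_i|^2$;*

(ii) *the paths containing $i$ other than as first vertex have total weight at most $\eta^2|u_i|^2$.*

*Proof.* Form a network with a source $s$, a sink $s'$ and nodes $i^-,i^+$ for $i\in V$. Include an arc $s\to i^+$ of capacity $|u_i|^2$ and an arc $i^-\to i^+$ of capacity $\eta^2|u_i|^2$ for each $i$. Include arcs of infinite capacity $i^+\to j^-$ for adjacent $i,j$, and $a^+\to s'$ for $a\in A$.

Take a cut of finite capacity, and let $\Omega$ be the set of $i$ with $i^+$ on the source side. Then $\Omega\cap A=\emptyset$. The cut contains $s\to i^+$ for each $i\notin\Omega$, and $j^-\to j^+$ for each $j\in\partial\Omega$. By (6.1), its capacity is at least $\sum_{i\in V}|u_i|^2$.

By the max-flow min-cut theorem [5], some flow saturates all arcs leaving $s$. Decompose it into simple paths from $s$ to $s'$, discarding cycles. These correspond to paths of $G$ ending in $A$. The saturated arcs give (i), and the capacities of the arcs $i^-\to i^+$ give (ii). □

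Steps 1 to 4 prove Theorem 2.1, and Step 5 proves Theorem 5.1.

**Step 1: Factorization of the gradient.** Let $D$ have rank at most two. By the spectral theorem, $D=pp^T-qq^T$, where $p$ and $q$ are supported on $A$ and each is real or purely imaginary. Put $u=\Sigma(p+q)/\sqrt2$ and $w=\Sigma(p-q)/\sqrt2$. Both vectors are harmonic, and
$$
\Phi_{ij}=u_iw_j+u_jw_i.
$$
For a set $H$ of ordered pairs, write $\mathcal E(H)=\sum_{(i,j)\in H}|u_i|^2|w_j|^2$.

**Step 2: Comparison of the new edges with the old.** Apply Lemma 6.3 to $u$ and to $w$. Give a pair of paths $(L,L')$ the product of the $u$-weight of $L$ and the $w$-weight of $L'$. By (i), the pairs whose first vertices $(x,y)$ lie in $F'$ have total weight $\mathcal E(F')$.

By Lemma 6.1, each such pair has some $(i,j)\in F$ with $i\in L$ and $j\in L'$. Since $F$ and $F'$ are disjoint, $(i,j)\ne(x,y)$. For fixed $(i,j)$, the pairs with $i\in L$ and $j\in L'$, not both as first vertices, have total weight at most $(2\eta^2+\eta^4)|u_i|^2|w_j|^2$. Summing over $F$ gives
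$$
\mathcal E(F')\le(2\eta^2+\eta^4)\,\mathcal E(F)\le\tfrac12\zeta^2\,\mathcal E(F). \tag{6.2}
$$

**Step 3: Control of cancellation.** The two terms of $\Phi_{ij}$ may cancel, and we use the diagonal to control this. Put $z_i=u_i\bar w_i$. Since $\Phi$ is real,
$$
\Phi_{ij}^2=|u_iw_j|^2+|u_jw_i|^2+2\operatorname{Re}(z_i\bar z_j).
$$
Let $W$ be the adjacency matrix of $G$. Summing over $F$ gives
$$
\|\Phi_F\|^2=2\mathcal E(F)+2z^*(I+W)z\ge2\mathcal E(F)-2(\lambda-1)|z|^2.
$$
Also $|z_i|=|\Phi_{ii}|/2$, so $|z|^2\le\|\Phi_F\|^2/4$. Therefore
$$
\mathcal E(F)\le\tfrac14(\lambda+1)\|\Phi_F\|^2\le\tfrac12\lambda\|\Phi_F\|^2.
$$
As $F'$ is symmetric, $\|\Phi_{F'}\|^2\le4\mathcal E(F')$. With (6.2) this yields
$$
\|\Phi_{F'}\|^2\le\lambda\zeta^2\|\Phi_F\|^2. \tag{6.3}
$$

If the off-diagonal entries of $K$ are nonpositive, then $\Sigma$ has nonnegative entries. For $\psi=\sigma_{ab}$ we may take $u=\Sigma e_a/2$ and $w=\Sigma e_b$. Then $z^*(I+W)z\ge0$, and (6.3) holds with $1$ in place of $\lambda$.

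**Step 4: Comparison of the variances.** Let $m$ be the least eigenvalue of $\Sigma$. On $\mathcal S_F\oplus\mathcal S_{F'}$ with the trace inner product, define $T(M)=(\Sigma M\Sigma)_{F\cup F'}$. This operator is self-adjoint with eigenvalues in $[m^2,\kappa^2m^2]$. By (1.1),
$$
v_F=2\langle\Phi_F,T_{11}^{-1}\Phi_F\rangle\ge\frac{2\|\Phi_F\|^2}{\kappa^2m^2},\qquad v_{F\cup F'}=2\langle\Phi_{F\cup F'},T^{-1}\Phi_{F\cup F'}\rangle. \tag{6.4}
$$
Block inversion gives
$$
v_{F\cup F'}-v_F=2\langle R,(T^{-1})_{22}R\rangle,\qquad R=\Phi_{F'}-T_{21}T_{11}^{-1}\Phi_F.
$$
By Lemma 6.2 with $k=\kappa^2$, the operator $T_{21}T_{11}^{-1}$ has norm at most $\zeta$. With (6.3), we get $\|R\|\le(\sqrt\lambda+1)\zeta\|\Phi_F\|\le2\sqrt\lambda\,\zeta\|\Phi_F\|$. The block $(T^{-1})_{22}$ has norm at most $m^{-2}$, so
$$
v_{F\cup F'}-v_F\le8\lambda\zeta^2m^{-2}\|\Phi_F\|^2\le4\lambda\zeta^2\kappa^2v_F=\lambda(\kappa^2-1)^2v_F.
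$$
Since $v_{G^N}\le v_{F\cup F'}$ and $v_F=v_G$, Theorem 2.1 follows. □

**Step 5: Gradients with at most one eigenvalue of a given sign.** Let $D$ be as in Theorem 5.1. Replacing $D$ by $-D$ if necessary, we may assume that $\Phi=\Sigma D\Sigma$ has at most one positive eigenvalue. Put $\delta=\max_{(i,j)\in F}|\Phi_{ij}|$. Fix $(x,y)\in F'$ and put $\beta=|\Phi_{xy}|$. We claim that
$$
\beta\le6n^3\kappa\,\delta. \tag{6.5}
$$

We may assume that $\beta>2\delta$. Let $g=e_x\pm e_y$, with the sign of $\Phi_{xy}$, and let $u=\Phi g$. This vector is harmonic, because $Ku=D\Sigma g$. Both $|u_x|$ and $|u_y|$ lie in $[\beta/2,3\beta/2]$, and $g^T\Phi g\ge2\beta-2\delta>0$.

Put $\tau=\min(|u_x|,|u_y|)/\sqrt{n\kappa}$, and let $\Omega$ be the component of $x$ in the subgraph induced by $\{i:|u_i|\ge\tau\}$. If $\Omega$ missed $A$, then (6.1) would give $u_x^2\le\eta^2n\tau^2<\kappa n\tau^2\le u_x^2$. So this subgraph contains a path from $x$ to $A$, and likewise one from $y$ to $A$. By Lemma 6.1, it contains a path $L$ from $x$ to $y$.

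The form $\Phi$ is negative semidefinite on the hyperplane $\{f:f^Tu=0\}$. Otherwise it would be positive definite on a plane spanned by $g$ and some such $f$. For $i,j\in L$, the vector $f_{ij}=e_i/u_i-e_j/u_j$ lies in this hyperplane. Hence $d(i,j)=(-f_{ij}^T\Phi f_{ij})^{1/2}$ satisfies the triangle inequality, and
$$
d(i,j)^2=\frac{2\Phi_{ij}}{u_iu_j}-\frac{\Phi_{ii}}{u_i^2}-\frac{\Phi_{jj}}{u_j^2}.
$$
For consecutive vertices of $L$ this is at most $4\delta/\tau^2$, so $d(x,y)^2\le4(n-1)^2\delta/\tau^2$. The same formula for $(x,y)$ now gives
$$
\frac{2\beta}{|u_xu_y|}\le d(x,y)^2+\frac{2\delta}{\tau^2}\le\frac{4n^2\delta}{\tau^2}.
$$
Since $|u_xu_y|\le3n\kappa\tau^2$, this proves (6.5).

Thus $\|\Phi_{F\cup F'}\|^2\le n^2(6n^3\kappa\delta)^2$, while $\|\Phi_F\|\ge\delta$. The formulas (6.4) hold for every $D$, and they give
$$
v_{G^N}\le2m^{-2}\|\Phi_{F\cup F'}\|^2\le36\,n^8\kappa^4\,v_G.
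$$
This proves Theorem 5.1. □
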